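# Exact minimax rates for heavy-tailed change point testing at every distance from the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing for a sparse change in the mean of high-dimensional data whose noise has sub-Weibull tails or $\alpha\ge2$ finite moments. Li, Chen, Wang and Yu determined the minimax rate up to iterated logarithms, for independent coordinates and an unrestricted change location. We determine it up to constants for every dimension, sample size and sparsity, and for every lower bound $m$ on the distance between the change and the ends of the sample. We do so both for independent coordinates and for coordinates that are only uncorrelated.

The unrestricted problem is the case $m=1$, and it turns out to be atypical. For $m\ge2$, sparsity helps under every moment condition, and an intermediate regime appears between the very sparse and dense ones. For $2<\alpha<4$ and independent coordinates, the rate contains a negative power of the logarithm of the sparsity. We attain it with a product statistic and prove it optimal by a sparse-grid construction. We also find the smallest distance at which the Gaussian rate is attainable. For $m\ge2$, one test is optimal over all sub-Weibull classes simultaneously.

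## 1 Introduction

We observe a $p\times n$ matrix
$$X=\theta+E,$$
with columns $X_t=\theta_t+E_t$, where $\theta$ is deterministic and $E$ is centred noise. Let $\Theta_0$ be the set of matrices with identical columns. Let $\Theta^{(t_0)}(s,\rho)$ be the set of those whose columns equal some $\mu_1$ up to time $t_0$ and some $\mu_2$ afterwards, where
$$\|\mu_1-\mu_2\|_0\le s,\qquad \frac{t_0(n-t_0)}{n}\|\mu_1-\mu_2\|_2^2\ge\rho^2 .$$
For an integer $1\le m\le n/2$, we test
$$\mathrm H_0:\theta\in\Theta_0\quad\text{vs.}\quad \mathrm H_1:\theta\in\Theta_m(s,\rho):=\bigcup_{t_0=m}^{n-m}\Theta^{(t_0)}(s,\rho).$$

**Definition 1 (Minimax testing rate).** For a class $\mathcal Q$ of laws of $E$, put
$$\mathcal R_{\mathcal Q}(\rho):=\inf_\phi\Big\{\sup_{\mathcal Q}\sup_{\Theta_0}\mathbb E\phi+\sup_{\mathcal Q}\sup_{\Theta_m(s,\rho)}\mathbb E(1-\phi)\Big\},$$
where the infimum is over all tests. Fix $\varepsilon\in(0,1/2)$. We call $v$ the minimax testing rate, and write $v^*_{\mathcal Q}\asymp v$, if $\mathcal R_{\mathcal Q}(\rho)\le\varepsilon$ for $\rho^2\ge Cv$ and $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ for $\rho^2\le cv$. Here $c,C>0$ must not depend on $(p,n,s,m)$.

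**Definition 2 (Tail classes).** Among laws of a real variable $Y$ with mean 0 and variance 1, the class $\mathcal G_{\alpha,K}$, $0<\alpha\le2$, is defined by $\mathbb E\exp(|Y/K|^\alpha)\le2$. The class $\mathcal P_{\alpha,K}$, $\alpha\ge2$, is defined by $\mathbb E|Y/K|^\alpha\le1$. We abbreviate them to $\mathcal G$ and $\mathcal P$.

**Definition 3 (Dependence classes).** Let $\mathcal D\in\{\mathcal G,\mathcal P\}$, and suppose that each entry of $E$ has a law in $\mathcal D$, which may vary between entries. In $\mathcal D^\otimes$, all entries are independent. In the larger class $\mathcal D^{\rm unc}$, the columns are independent with covariance matrix $I_p$, and the dependence within a column is otherwise arbitrary.

Li, Chen, Wang and Yu (2026) introduced this problem for $m=1$ and $\mathcal D^\otimes$. Write $L_0=\log\log(8n)$. Their main result states that, for $s$ above an absolute constant,
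$$v^*_{\mathcal G^\otimes}\asymp L'\big\{s\log^{2/\alpha}(ep/s)\wedge\sqrt p\big\}+L_0,\qquad v^*_{\mathcal P^\otimes}\asymp L''\big\{s(p/s)^{2/\alpha}\wedge p^{\frac2\alpha\vee\frac12}\big\}+L_0, \tag{1}$$
with undetermined factors $L'\in[1,\sqrt{L_0}]$ and $L''\in[1,L_0]$. Their heavy-tailed lower bounds place the change immediately after the first observation. They therefore leave open how hard the problem is when two or more observations lie on each side of the change.

### 1.1 Main results and outline

Put
$$L:=\log\log(8n/m),\qquad \lambda:=\log(p/s^2),\qquad g:=s\log\Big(1+\frac{\sqrt{pL}}{s}\Big)+L .$$
The quantity $g$ is the rate for Gaussian noise. To describe the tails, set
$$\Psi(u):=(1+u)^{2/\alpha},\ \ \kappa:=4\quad\text{for }\mathcal G;\qquad\qquad \Psi(u):=e^{2u/\alpha},\ \ \kappa:=\alpha\wedge4\quad\text{for }\mathcal P .$$
With $\ell:=1+m^{-1}\log s$, define
$$A:=\Big(\frac ps\Big)^{\frac2{\alpha m}},\qquad A_*:=\Big(\frac{p^{2/\alpha}}{s\,\ell^{m-1}}\Big)^{\frac1m},\qquad B_r:=\Big(\frac p{s^2}\Big)^{\frac{2}{\alpha(m-1)+2r}}\quad(r=1,2).$$
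Finally, let $b$ be given by Table 1.

| Class | $m=1$ | $2\le m\le\lambda$ | $m\ge2$, $m>\lambda$ |
|---|---|---|---|
| $\mathcal G^\otimes$ | $\log^{2/\alpha}(ep/s)\wedge(\sqrt p/s)$ | $(\lambda/m)^{2/\alpha}$ | $0$ |
| $\mathcal G^{\rm unc}$ | $\log^{2/\alpha}(ep/s)$ | $(\lambda/m)^{2/\alpha}$ | $0$ |
| $\mathcal P^\otimes$, $\alpha\ge4$ | $(p/s)^{2/\alpha}\wedge(\sqrt p/s)$ | $A\wedge B_2$ | $0$ |
| $\mathcal P^\otimes$, $2\le\alpha<4$ | $p^{2/\alpha}/s$ | $A_*\wedge B_1$ | $0$ |
| $\mathcal P^{\rm unc}$ | $(p/s)^{2/\alpha}$ | $A\wedge B_1$ | $0$ |

*Table 1: The quantity $b$.*

**Theorem 1.** *Let $\mathcal Q$ be any class in Table 1, with $K\ge K_\alpha$ for a constant $K_\alpha$ depending only on $\alpha$. For all $1\le s\le p$, $n\ge2$ and $1\le m\le n/2$,*
$$v^*_{\mathcal Q}\asymp g+msb .$$
*The constants depend only on $\alpha$, $K$ and $\varepsilon$. The upper bound holds for every $K$.*

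Taking $m=1$ and independent coordinates removes the undetermined factors in (1). The rest of the table shows three effects that are absent from (1).

**An intermediate regime.** Consider $\mathcal P^\otimes$ with $\alpha>4$ and fixed $m\ge2$. The term $sb$ equals $sA$ up to $s=p^{(\alpha-4)/(\alpha(m+1)-4)}$. It then equals $sB_2$ until $s\asymp\sqrt p$, and vanishes beyond that point. At $m=1$ the middle piece is the constant $\sqrt p$ and merges with the dense regime.

**A logarithmic gain below four moments.** For $\alpha<4$, the minimum in (1) does not depend on $s$. This is special to $m=1$. For example, if $\alpha=3$, $m=2$ and $s\le\sqrt p/e$, then
$$v^*_{\mathcal P^\otimes}\asymp g+\min\Big\{p^{1/3}\sqrt{\frac{s}{\log(es)}},\ p^{2/5}s^{1/5}\Big\},$$
whereas $m=1$ gives $g+p^{2/3}$.

**The cost of dependence.** For $m\ge2$, dependence between uncorrelated coordinates costs nothing under sub-Weibull tails. Under polynomial tails it can cost a polynomial factor. In the example above, the first entry of the minimum becomes $p^{1/3}s^{2/3}$.

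Section 2 treats sub-Weibull noise, with tools stated for both tail classes. Section 3 treats finite moments, and Section 4 gives two consequences. The proofs are in the Appendices.

### 1.2 Relation to existing literature

The closest work is Li et al. (2026). Besides (1), they prove upper bounds for changes further than $32\{\log(e^2p/s)+s^{-1}L_0\}$ from the ends. These are $s\log(ep/s)+L_0$ for $\mathcal G^\otimes$, and $s\{\log(ep/s)+L_0\}$ for $\mathcal P^\otimes$ with $\alpha\ge4$. They ask for the smallest distance that permits sub-Gaussian rates, and they list spatial dependence and adaptation to $\alpha$ as open problems.

Liu, Gao and Samworth (2021) found the Gaussian rate for $m=1$. We use their lower bound, their pairing of observations and their dyadic grid. Pilliat, Carpentier and Verzelen (2023) meet a gap similar to that in (1) under sub-Gaussian noise. Comminges et al. (2021) study norm estimation from one heavy-tailed vector. The device of absorbing a sparse signal into the noise law, which we use for $m=1$, appears in their work and in Li et al. (2026). Tang et al. (2026) study online detection under the same types of tails, with delay bounds that are sharp up to logarithmic factors in one dimension.

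Estimating a direction on one part of the data and testing along it on the rest is an established idea; see Huang (2015), Liu, Yu and Li (2021), and Kim and Ramdas (2024). Wang and Samworth (2018) use sparse projections to locate change points. For median-of-means estimators, see Lugosi and Mendelson (2019). The telescoping identity in our lower bound for $2<\alpha<4$ is the one behind the sparse grids of Smolyak (1963).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\lambda_+=\lambda\vee0$ and $\log_+x=(\log x)\vee0$. For $x\in\mathbb R^p$, the vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere. The set $J_N(x)$ indexes the $N$ entries largest in absolute value, with ties broken by index, and $\|x\|_{(N)}:=\|x_{J_N(x)}\|$. The median-of-means of $t$ numbers with $G\le t$ groups is the lower median of the means of $G$ disjoint groups of size $\lfloor t/G\rfloor$.

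Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,K,\varepsilon$ and may change from line to line. In particular they never depend on $m$.

For $i\le n/2$, let
$$Z_i:=(X_i-X_{n+1-i})/\sqrt2,\qquad \xi_i:=Z_i-\mathbb EZ_i .$$
The $\xi_i$ are independent with covariance $I_p$. Under $\mathrm H_1$, put $d:=t_0\wedge(n-t_0)$ and $\mu:=(\mu_1-\mu_2)/\sqrt2$, and let $S$ be the support of $\mu$. Then
$$\mathbb EZ_i=\mu\ \text{ for } i\le d,\qquad d\ge m,\qquad d\|\mu\|^2\ge\rho^2/2. \tag{2}$$
Under $\mathrm H_0$, put $\mu=0$, $S=\emptyset$ and $d=\lfloor n/2\rfloor$.

Let $\eta:=\varepsilon/12$. A test is *valid* if its Type I error is at most $2\eta$ over the class. It *detects* an alternative if its Type II error there is at most $4\eta$. We shall take the maximum of at most four valid tests.

## 2 Testing under sub-Weibull noise distributions

### 2.1 Testing for interior changes

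For each $k\ge0$ with $t_k:=2^k(m\vee2)\le n/2$, set $t_k':=\lfloor t_k/2\rfloor$ and
$$H_k:=\lceil\log(k+2)\rceil,\qquad N_k:=p\wedge\lceil2s+s^2/H_k\rceil,\qquad G_k:=t_k'\wedge\lceil\log(ep/N_k)\rceil .$$
Let $\tilde\mu_k$ be the coordinatewise median-of-means of $Z_1,\dots,Z_{t_k'}$ with $G_k$ groups. Let $w_k$ be its restriction to $J_{N_k}(\tilde\mu_k)$. Here and below, a zero direction is replaced by a fixed unit vector.

Let $T_k$ be the median-of-means, with $H_k$ groups, of $\langle w_k,Z_i\rangle/\|w_k\|$ for $t_k'<i\le2t_k'$. Define
$$\phi_{\rm proj}:=\mathbb 1\{T_k>r_k\text{ for some }k\},\qquad r_k:=37\eta^{-1}\sqrt{H_k/t_k}.$$

**Theorem 2.** *Over $\mathcal D^{\rm unc}$, the test $\phi_{\rm proj}$ is valid. Suppose that*
$$\rho^2\ge C\big(g+ms\Psi(\lambda/m)\mathbb 1\{m\le\lambda\}\big).$$
*Then it detects every alternative with $d\ge12m$. If $\mathcal D=\mathcal G$ or $m>\lambda$, it detects every alternative with $d\ge m\vee2$.*

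Only the one-dimensional second step needs a union bound over scales. The direction has to be accurate at a single scale, with constant probability. This is why independence across coordinates is unnecessary.

### 2.2 Testing for changes near the boundary

A median can be made large by half of its inputs. Near the boundary we need an estimator whose tail benefits from every observation. We use the signed geometric mean
$$\hat\mu^{(k)}(j):=\operatorname{sgn}(Z_1(j))\Big\{\prod_{i=1}^k(1+|Z_i(j)|)^{1/k}-1\Big\},$$
with $\operatorname{sgn}(0)=1$. For $1\le s'\le p$ and a non-empty set $J$ of coordinates, define
$$\phi_{{\rm size},s'}:=\mathbb 1\Big\{\|\hat\mu^{(m)}\|_{(s')}^2>C_1s'\Psi\Big(\frac{\log(p/s')}m\Big)\Big\},$$
$$\phi_{\rm quad}(J):=\mathbb 1\Big\{\sum_{j\in J}(Z_m(j)^2-1)>C_1|J|^{2/\kappa}\Big\}.$$

**Proposition 3.** *For suitable constants $C_1$ and $C$, the following hold.*

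*(a) Over $\mathcal D^{\rm unc}$, the test $\phi_{{\rm size},s'}$ has Type I error at most $\eta$. Its Type II error is at most $\eta$ if $\|\mu\|_{(s')}^2\ge Cs'\Psi(m^{-1}\log(p/s'))$.*

*(b) Over $\mathcal D^\otimes$ and for deterministic $J$, the test $\phi_{\rm quad}(J)$ has Type I error at most $\eta$. Its Type II error is at most $2\eta$ if $\|\mu_J\|^2\ge C|J|^{2/\kappa}$.*

### 2.3 Minimax optimality

**Proposition 4.** *Let $\mathcal Q$ be any class in Table 1, with $K\ge K_\alpha$. Then $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ in each of the following cases:*

*(a) $\rho^2\le cg$;*

*(b) $m\le\lambda$ and $\rho^2\le c\,ms\Psi(\lambda/m)$;*

*(c) $m=1$ and $\rho^2\le c\,sb$.*

Suppose that $m\ge2$, and that $\mathcal D=\mathcal G$ or $m>\lambda$. Then Theorem 2 and Proposition 4 match, which proves Theorem 1 in these cases.

Now let $m=1$, for either tail class, and let $\rho^2\ge C(g+sb)$. Theorem 2 and Lemma 11(b) cover $d\ge12$. For $d<12$, (2) gives $\|\mu\|^2\ge\rho^2/24$. We then apply Proposition 3(a) with $s'=s$ and, for $\mathcal D^\otimes$, Proposition 3(b) with $J=\{1,\dots,p\}$. Proposition 4 again gives the matching lower bound.

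## 3 Testing under finite moment noise distributions

It remains to treat $\mathcal D=\mathcal P$ with $2\le m\le\lambda$, which we assume throughout this section. Discarding even one observation can now change the exponent of $p$.

### 3.1 Testing for moderately sparse signals

We select coordinates with $m-1$ observations and test with the last one. For $r=1,2$, put
$$N^{(r)}:=p\wedge\lceil2s^2B_r^r\rceil,\qquad J^{(r)}:=J_{N^{(r)}}(\hat\mu^{(m-1)}).$$
With $w:=\hat\mu^{(m-1)}_{J^{(1)}}$, define
$$\phi_1:=\mathbb 1\{\langle w,Z_m\rangle>\eta^{-1/2}\|w\|\},\qquad \phi_2:=\phi_{\rm quad}(J^{(2)}).$$

**Theorem 5.** *Over $\mathcal P^{\rm unc}$, the test $\phi_1$ is valid and detects every alternative with $\|\mu\|^2\ge CsB_1$. Over $\mathcal P^\otimes$ with $\alpha\ge4$, the test $\phi_2$ is valid and detects every alternative with $\|\mu\|^2\ge CsB_2$.*

### 3.2 Testing for very sparse signals

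By Proposition 3(a), the test $\phi_{{\rm size},s}$ detects $\|\mu\|^2\ge CsA$. For independent coordinates and $2<\alpha<4$, one can do better. Set $\tau:=C_2^m\,p^{2/\alpha}$ with $C_2\ge1$, and
$$U_j:=\prod_{i=1}^m(1+Z_i(j)^2),\qquad F_j:=\Big(\frac1m\log_+\frac\tau{U_j}\Big)^{m-1}\prod_{i=1}^m(Z_i(j)^2-1).$$
Our test is
$$\phi_{\rm prod}:=\phi_{{\rm size},1}\vee\mathbb 1\Big\{\sum_{j=1}^pF_j>C_3^m\tau\Big\}.$$

**Theorem 6.** *Let $2<\alpha<4$. There are constants $c,C,C_2,C_3$ such that, if $m^2\le c\lambda$, then over $\mathcal P^\otimes$ the test $\phi_{\rm prod}$ is valid and detects every alternative with $\|\mu\|^2\ge CsA_*$.*

Under the null, the product in $F_j$ is orthogonal to every polynomial of degree $m-1$ in $\log U_j$. We can therefore multiply it by such a polynomial without creating bias. We choose the one that vanishes at the level $\tau$ of the largest noise values, which drive the fluctuations. The signal lies far below $\tau$ and is amplified. This produces the factor $\ell^{m-1}$ in $A_*$.

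### 3.3 Minimax optimality

**Theorem 7.** *Let $\mathcal Q\in\{\mathcal P^\otimes,\mathcal P^{\rm unc}\}$, $K\ge K_\alpha$ and $2\le m\le\lambda$. Then $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ whenever $\rho^2\le c\,msb$.*

We can now complete the proof of Theorem 1. The lower bound follows from Theorem 7 and Proposition 4(a).

For the upper bound, Theorem 2 and Lemma 11(b) cover $d\ge12m$. If $d<12m$, then $\|\mu\|^2\ge\rho^2/(24m)$, so it suffices to detect $\|\mu\|^2\ge Csb$. Proposition 3(a) and Theorem 5 supply the terms $A$, $B_1$ and $B_2$. Theorem 6 supplies $A_*$ unless $\alpha=2$ or $m^2>c\lambda$. In those two cases $B_1\lesssim A_*$ by Lemma 11(c), and $\phi_1$ suffices.

## 4 Consequences

### 4.1 Distance needed for the Gaussian rate

**Corollary 8.** *Under the conditions of Theorem 1, let $m\ge2$. Then*
$$g\lesssim v^*_{\mathcal Q}\lesssim e^{\lambda_+/m}g .$$
*If also $\lambda\ge m\vee\log\log(8n)$, then $v^*_{\mathcal Q}\gtrsim(m/\lambda)\Psi(\lambda/m)\,g$.*

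*Proof.* If $m\le\lambda$, then Table 1 gives $b\lesssim e^{\lambda/m}$, and $ms\le s\lambda\le2g$. Otherwise $b=0$. Under the additional condition, $g\asymp s\lambda$, and Proposition 4(b) applies. ∎

Thus $m\ge2$ and $m\gtrsim\log(p/s^2)$ always suffice for the Gaussian rate, even with only two moments and dependent coordinates. Moreover, $\Psi(u)/u\to\infty$ for every class except $\mathcal G_{2,K}$. For those classes the order $\log(p/s^2)$ is therefore necessary whenever it exceeds $\log\log(8n)$. In all remaining cases, Theorem 1 gives the exact criterion $msb\lesssim g$.

### 4.2 Adaptation to $\alpha$

The test $\phi_{\rm proj}$ involves neither $\alpha$ nor $K$. Theorems 1 and 2 therefore give the following.

**Corollary 9.** *For $m\ge2$, the single test $\phi_{\rm proj}$ attains the minimax rate over $\mathcal G^\otimes_{\alpha,K}$ and $\mathcal G^{\rm unc}_{\alpha,K}$ for all $\alpha$ and all $K\ge K_\alpha$. If also $m>\lambda$, it does so over every class in Table 1.*

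## 5 Discussion

We have found the minimax rate as a function of the distance from the boundary, for two tail classes and two dependence classes. Some questions remain.

**Adaptation.** Our tests use $s$ and $m$, and the boundary tests also use $\alpha$ and $K$. We have not determined the cost of adapting to $s$ for general $m$.

**Identically distributed noise.** As in Li et al. (2026), the classes allow the noise law to vary between entries, and the lower bounds use this freedom. Smaller rates may be possible when all entries share one law.

**Uniformity in $\alpha$.** The constants in Theorems 6 and 7 are not uniform as $\alpha\downarrow2$ or $\alpha\uparrow4$. We do not describe these transitions.

# Appendices

Appendix A proves the upper bounds and Appendix B the lower bounds. Appendix C contains the auxiliary Lemmas 11–14.

## A Proofs of upper bound results

### A.1 Proof of Theorem 2

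We drop the index $k$ where possible. We have $H\le2^k\le t'$ and $t'\ge t/3$. Since $k+2\le\log_2(8n/m)$ and $L\ge1$, we also have $H\le3L$. When $t'$ observations are split into $G$ groups, each group has size at least $t/(6G)$.

**Null term.** Let $t\le d$ and condition on $w$. The group means defining $T$ are independent, with mean $\langle w,\mu\rangle/\|w\|$ and variance at most $6H/t$. Lemma 12(b) with $q=2$ and Markov's inequality give
$$\mathbb P\Big(\Big|T-\frac{\langle w,\mu\rangle}{\|w\|}\Big|>r_k\Big)\le\Big(\frac{2\sqrt6\,\eta}{37}\Big)^{H}\le\eta e^{-2H}\le\frac{\eta}{(k+2)^2}. \tag{3}$$
Summing over $k$ with $\mu=0$ bounds the Type I error by $\eta$.

**Alternative term.** Choose the scale with $d/2<t\le d$. We show that the Type II error is at most $3\eta$ if
$$t\|\mu\|^2\ge C\big(g+st\Psi(6\lambda/t)\mathbb 1\{t<\lambda\}\big). \tag{4}$$
It suffices to find a deterministic $a$ such that, with probability at least $1-2\eta$,
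$$\langle w,\mu\rangle\ge\|\mu\|^2/2,\qquad\|w\|^2\le3\|\mu\|^2+Na, \tag{5}$$
and such that $t\|\mu\|^2$ is a large multiple of $H+\sqrt{NHta}$. Indeed, these give $\langle w,\mu\rangle/\|w\|>2r_k$, and then (3) applies.

*Case $N=p$.* Here $G=1$ and $w$ is a sample mean. We have $\operatorname{Var}\langle w,\mu\rangle=\|\mu\|^2/t'$ and $\mathbb E\|w-\mu\|^2=p/t'$. So (5) holds with $a=6/(\eta t)$. Since $p\le3s+s^2/H$, we have $\sqrt{pH}\le2s+H$. Hence
$$H+\sqrt{pH}\lesssim L+(s\wedge\sqrt{pL})\lesssim g,$$
as required.

*Case $N<p$.* Put $u:=\log(p/N)$. Then $0<u\le\log(pH/s^2)$, so $s(1+u)\lesssim g$. Let $a_0:=(1+u)/t$ if $G=\lceil1+u\rceil$, and $a_0:=\Psi(6\lambda_+/t)$ otherwise. In both cases $ta_0\ge1$. We claim that
$$\mathbb E\|\tilde\mu-\mu\|_{(N)}^2\lesssim Na_0,\qquad\max_j\mathbb E(\tilde\mu(j)-\mu(j))^2\lesssim a_0 .$$

If $G=\lceil1+u\rceil$, use Lemma 12(b) with $q=2$, then Lemma 12(a) and the bound $(p/N)^{2/G}\le e^2$.

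Otherwise $G=t'<1+u$ and the groups are singletons. Lemma 12(a)–(c) bound the first expectation by $CN\Psi(2u/t')$. This is at most $CNa_0$, because
$$2u/t'\le2(\lambda_++\log H)/t'\le6\lambda_+/t+2 .$$
The second expectation is at most 4 by Lemma 12(b). This proves the claim.

By Markov's inequality, with $a=Ca_0$ and probability at least $1-2\eta$,
$$\|\tilde\mu_{S^c}\|_{(N)}^2\le Na,\qquad\|\tilde\mu_S-\mu\|^2\le sa .$$
If $\|\mu\|^2\ge32sa$, Lemma 13 now gives (5). Since $NH\le3sH+s^2$, we have $\sqrt{NHta}\lesssim H+sta$.

It remains to compare $sta_0$ with (4). If $G=\lceil1+u\rceil$, then $sta_0=s(1+u)\lesssim g$. Otherwise $t<3(1+u)$, so $sta_0\lesssim g$ when $t\ge\lambda$. When $t<\lambda$, the quantity $sta_0$ is the second term of (4). So (4) is sufficient.

*Verification of (4).* By (2), $t\|\mu\|^2\ge\rho^2/4$. If $t\ge\lambda$, which is automatic when $m>\lambda$, nothing more is needed. Let $m\le t<\lambda$. For $\mathcal G$, since $\alpha\le2$,
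$$t\Psi(6\lambda/t)\lesssim t(\lambda/t)^{2/\alpha}\le m\Psi(\lambda/m).$$
For $\mathcal P$ with $d\ge12m$, we have $t\ge6m$. Put $x=6\lambda/t$ and $y=\lambda/m$, so that $1\le x\le y$. Then
$$t\Psi(x)=6m(y/x)\Psi(x)\le6m(1+y-x)\Psi(x)\lesssim m\Psi(y).\qquad∎$$

### A.2 Proof of Proposition 3

(a) The null term follows from Lemma 14(a) and Markov's inequality. For the alternative term, apply Lemma 14(b) to $I=J_{s'}(\mu)$, using $\Psi\ge1$. With probability at least $1-\eta$, this gives $\|\hat\mu^{(m)}\|_{(s')}\ge\frac34\|\mu\|_{(s')}$.

(b) The statistic equals
$$\|\mu_J\|^2+2\langle\mu_J,\xi_m\rangle+\sum_{j\in J}(\xi_m(j)^2-1).$$
The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Y_j|^q\le2\sum\mathbb E|Y_j|^q$ for independent centred $Y_j$ and $1\le q\le2$. With $q=\kappa/2$, it shows that the last sum is at most $C_1|J|^{2/\kappa}$ in absolute value with probability at least $1-\eta$. The middle term has variance $4\|\mu_J\|^2$, so Chebyshev's inequality completes the proof. ∎

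### A.3 Proof of Theorem 5

**Null term.** Condition on $Z_1,\dots,Z_{m-1}$. Use Chebyshev's inequality for $\phi_1$ and Proposition 3(b) for $\phi_2$.

**Alternative term.** Write $N=N^{(r)}$. We have $B_r\ge1$ and $p/(s^2B_r^r)=B_r^{\alpha(m-1)/2}$. Therefore
$$2s\wedge p\le N\le3s^2B_r^r,\qquad(p/N)^{2/(\alpha(m-1))}\le B_r .$$
By Lemma 14 and Markov's inequality, with probability at least $1-2\eta$ the hypotheses of Lemma 13 hold for $\hat\mu^{(m-1)}$, with $a$ a constant multiple of $B_r$. We work on this event.

For $r=1$, we have $Na\lesssim(sB_1)^2$, and
$$\frac{\langle w,\mu\rangle}{\|w\|}\ge\frac{\|\mu\|^2}{2(3\|\mu\|^2+Na)^{1/2}}>2\eta^{-1/2}$$
for large $C$. Chebyshev's inequality applies to $Z_m$.

For $r=2$, we have $\|\mu_{J^{(2)}}\|^2\ge\frac34\|\mu\|^2$ and $\sqrt N\lesssim sB_2$. Proposition 3(b) applies conditionally on $Z_1,\dots,Z_{m-1}$. ∎

### A.4 Proof of Theorem 6

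By Proposition 3(a), $\phi_{{\rm size},1}$ detects every alternative with $\max_j\mu(j)^2\ge C_0p^{2/(\alpha m)}$, for some $C_0\ge1$. Take $C_2=e^4C_0$.

**Null term.** Fix $j\notin S$ and drop it from the notation. Then $\mathbb EU^{\alpha/2}\le C^m$ and $|\prod_i(\xi_i^2-1)|\le U$.

Expand $\{\log(\tau/U)\}^{m-1}$ into monomials in the $m$ variables $\log(1+\xi_i^2)$. Each monomial omits at least one index $i$. Since $\mathbb E(\xi_i^2-1)=0$, independence gives
$$\mathbb E\Big[\{\log(\tau/U)\}^{m-1}\prod_i(\xi_i^2-1)\Big]=0 .$$
All terms are integrable because $\alpha>2$. Hence, by Lemma 11(a) with $\delta=\alpha/2-1$,
$$|\mathbb EF|\le\mathbb E\Big[U\Big(\frac1m\log_+\frac U\tau\Big)^{m-1}\Big]\le C^m\tau^{1-\alpha/2}.$$
Lemma 11(a) with $\delta=1-\alpha/4$ gives
$$\mathbb EF^2\le C^m\,\mathbb E\big[U^2(\tau/U)^{2-\alpha/2}\big]\le C^m\tau^{2-\alpha/2}.$$
The $F_j$ are independent and $p\le\tau^{\alpha/2}$, so $\mathbb E(\sum_{j\notin S}F_j)^2\le C^m\tau^2$. For large $C_3$, it follows that
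$$\mathbb P\Big(\Big|\sum_{j\notin S}F_j\Big|>C_3^m\tau\Big)\le\eta. \tag{6}$$
Taking $S=\emptyset$ proves validity.

**Alternative term.** Write $y_j=\mu(j)^2$. Because of $\phi_{{\rm size},1}$, we may assume that $y_j\le e^{-4}\tau^{1/m}$ for all $j$. Put
$$\zeta:=\frac1\alpha-\frac14\in\Big(0,\frac14\Big),\qquad y_*:=p^{\zeta/m},\qquad S_*:=\{j:y_j\ge y_*\}.$$
Since $\log p\ge\lambda\ge m^2/c$, we have $y_*\ge e^{\zeta m/c}$. By choosing $c$ small, we can therefore make $y_*$ exceed $C^m$ for any given $C$. Note also that $s\le\sqrt p$.

*Step 1: small coordinates.* For $j\in S\setminus S_*$, Lemma 11(a) with $\delta=\zeta$ gives
$$\mathbb E|F_j|\le(2+y_*)^m(m^{-1}\log\tau)^{m-1}\le C^mp^{2\zeta}.$$
Since $sp^{2\zeta}\le p^{2/\alpha}\le\tau$, with probability at least $1-\eta$ we have
$$\sum_{j\in S\setminus S_*}|F_j|\le C^m\tau. \tag{7}$$

*Step 2: large coordinates.* For $j\in S_*$, put
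$$D_j:=\log(\tau^{1/m}/y_j)\ge4,\qquad V_j:=y_j^mD_j^{m-1},\qquad\mathcal E_j:=\{\max_{i\le m}\xi_i(j)^2\le y_j/4\}.$$
We may assume $y_*\ge8$. On $\mathcal E_j$, we then have $Z_i(j)^2-1\ge y_j/8$ and $1+Z_i(j)^2\le ey_j$ for all $i$. Therefore $F_j\ge16^{-m}V_j$ on $\mathcal E_j$.

Next we bound $|F_j|$ on the whole sample space. If $U_j\ge y_j^m$, then $|F_j|\le U_jD_j^{m-1}$. If $U_j=y_j^me^{-mx}$ with $x>0$, then
$$|F_j|\le y_j^me^{-mx}(D_j+x)^{m-1}\le V_j .$$
Since $1+Z_i(j)^2\le3y_j(1+\xi_i(j)^2/y_j)$, in both cases
$$|F_j|\le3^mV_j\prod_i(1+\xi_i(j)^2/y_j).$$
Each factor in the product has mean at most 2. Its integral over $\{\xi_i(j)^2>y_j/4\}$ is at most $5/y_j$. A union bound over $i$ gives
$$\mathbb E\big[(16^{-m}V_j+|F_j|)\mathbb 1_{\mathcal E_j^c}\big]\le C^mV_j/y_*\le\tfrac\eta2\,16^{-m}V_j$$
for small $c$. By Markov's inequality, with probability at least $1-\eta$,
$$\sum_{j\in S_*}F_j\ge\tfrac12\,16^{-m}\sum_{j\in S_*}V_j. \tag{8}$$

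*Step 3: size of the signal.* Suppose $\|\mu\|^2\ge2\Lambda sA_*$, where $\Lambda\ge1/\zeta>4$. The set $I:=\{j:y_j\ge\Lambda A_*\}$ satisfies $\sum_{j\in I}y_j\ge\Lambda sA_*$. By Lemma 11(a),
$$A_*^m\ge\zeta^mp^{2/\alpha}s^{-1-\zeta}\ge\zeta^mp^\zeta,$$
so $I\subseteq S_*$.

Let $D:=\log\{\tau^{1/m}/(\Lambda A_*)\}$. Since $I$ is non-empty, $D\ge4$. Also $D\ge m^{-1}\log s-\log\Lambda$. Hence $\ell\le1+D+\log\Lambda\le D\sqrt\Lambda$.

The map $y\mapsto y\log(\tau^{1/m}/y)$ is increasing on $(0,\tau^{1/m}/e]$. So $y_jD_j\ge\Lambda A_*D\ge\sqrt\Lambda A_*\ell$ for $j\in I$, and
$$\sum_{j\in S_*}V_j\ge\Lambda sA_*\big(\sqrt\Lambda A_*\ell\big)^{m-1}\ge\Lambda^{m/2}p^{2/\alpha}=(\sqrt\Lambda/C_2)^m\tau .$$
Take $\Lambda$ to be a large constant. Then (6), (7) and (8) give $\sum_jF_j>C_3^m\tau$ with probability at least $1-3\eta$. ∎

## B Proofs of lower bound results

### B.1 Preliminaries

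**Mixtures.** Let $\mathbf P_0$ be a mixture of null laws. Let $\mathbf P_1$ be a mixture in which laws from the alternative have total weight at least $1-\delta$. Then
$$\mathcal R_{\mathcal Q}(\rho)\ge1-\delta-\mathrm{TV}(\mathbf P_0,\mathbf P_1).$$
We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. With $\pi:=s/(2p)$ and $s\ge80$, Chebyshev's inequality gives
$$\mathbb P\big(s/4\le\mathrm{Bin}(p,\pi)\le s\big)\ge1-8/s\ge0.9. \tag{9}$$
In all non-Gaussian constructions, the change is at $t_0=m$, so that $t_0(n-t_0)/n\ge m/2$. The last $n-m$ columns then consist of independent random signs.

**Signed measures.** All signed measures below have finite support. For such a measure $\nu$ on $\mathbb R^k$, put
$$[\nu]_\beta:=\int\prod_{i=1}^k(1+|x_i|)^\beta\,d|\nu|(x).$$
This norm is multiplicative under tensor products. Let
$$W:=\tfrac18(\delta_{-2}+\delta_2)+\tfrac34\delta_0,\qquad R_\gamma:=\tfrac12(\delta_{\gamma-1}+\delta_{\gamma+1}).$$
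Both have variance 1, and their means are $0$ and $\gamma$.

For $\nu$ on $\mathbb R$, write $\nu(x^i)$ for its $i$th moment. Let $\Pi\nu$ have mass $\nu(x^2)/8\pm\nu(x)/4$ at $\pm2$ and mass $\nu(1)-\nu(x^2)/4$ at $0$. It has the same moments of orders $0,1,2$ as $\nu$, and $|\Pi\nu|\le\frac43[\nu]_2W$. Consequently, if $\nu\ge0$ and $[\nu]_2\le1/20$, then $P[\nu]:=W+\nu-\Pi\nu$ is a probability law with mean 0 and variance 1, and
$$\nu+W/2\le P[\nu]\le\nu+2W. \tag{10}$$

**Tail condition.** Let $u\ge0$. Suppose a law is supported on $|x|\le4\sqrt{\Psi(u)}$ and has mass at most $100e^{-u}$ outside $[-3,3]$. Then it meets the tail condition of $\mathcal D$ for $K\ge K_\alpha$. For $\mathcal P$, its $\alpha$th absolute moment is at most $3^\alpha+100\cdot4^\alpha$. For $\mathcal G$, put $\delta=(4/K)^\alpha\le1$ and use $e^{\delta x}-1\le\delta e^x$ to obtain
$$\mathbb E\exp(|Y/K|^\alpha)\le e^\delta+100e^{-u}(e^{\delta(1+u)}-1)\le e^\delta+100e\delta,$$
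which is at most 2 for large $K$.

**Variance completion.** Suppose the noise entries are independent and centred, with variances $\sigma_{ij}^2\in[1-1/(10m),1]$ in columns $i\le m$ and unit variances elsewhere. For $i\le m$, add to $E_i(j)$ the variable
$$\{10m(1-\sigma_{ij}^2)\}^{1/2}\beta_i\epsilon_{ij}.$$
Here $\beta_i\sim\mathrm{Bernoulli}(1/(10m))$, the $\epsilon_{ij}$ are random signs, and all are independent. The new columns are independent with covariance $I_p$. Each entry moves by at most 1, and the whole matrix is unchanged with probability at least $0.9$.

### B.2 Proof of Proposition 4

(a) For $K\ge K_\alpha$, the standard normal law lies in $\mathcal D$. Put $n'=\lfloor n/m\rfloor\ge2$ and $L_1=\log\log(8n')\asymp L$. Liu, Gao and Samworth (2021, Proposition 3) consider $n'$ observations with standard Gaussian noise and an unrestricted change location. They show that every randomised test has total error at least $1/2$ if $\rho^2$ is at most a small multiple of
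$$\sqrt{pL_1}\quad\text{when }s\ge\sqrt{pL_1},\qquad s\log(epL_1/s^2)\vee L_1\quad\text{otherwise}.$$
This quantity is of order $g$.

Split $\{1,\dots,n\}$ into $n'$ consecutive blocks with sizes in $[m,2m]$. By sufficiency, one observation from $N(\vartheta,I_p)$ can be randomised into $2m$ independent observations from $N(\vartheta/\sqrt{2m},I_p)$. Use the $k$th observation in this way to fill the $k$th block. This maps the null into the null. It maps an alternative of strength $\rho$ into $\Theta_m(s,\rho/2)$. The claim follows.

(b) Put $u=\lambda/m\ge1$. If $u$ is below any given constant, then $ms\Psi(u)\lesssim s\lambda\lesssim g$, and (a) applies. So let $u$ be large, and set $q=100e^{-u}$ and $\gamma^2=c\Psi(u)$.

Since $\Psi(u)\lesssim e^u$, we have $[qR_\gamma]_2\le q(2+\gamma)^2\le1/20$ for small $c$. By the tail condition, $P:=P[qR_\gamma]$ lies in $\mathcal D$. By (10), $\int(dR_\gamma/dP)^2dP\le1/q$.

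Under the null, give all entries in the first $m$ columns the law $P$. Under the alternative, take $s$ disjoint blocks of $\lfloor p/s\rfloor$ rows and choose one row uniformly from each. Give the first $m$ entries of the chosen rows the law $R_\gamma$ instead. This is a change of squared strength at least $ms\gamma^2/2$. Moreover,
$$1+\chi^2\le\Big(1+\frac{q^{-m}}{\lfloor p/s\rfloor}\Big)^s\le\exp(2s^2q^{-m}/p)=\exp(2\cdot100^{-m}).$$
So $\mathrm{TV}\le0.1$, which proves (b).

(c) First let $s$ be below any given constant, so that $sb\lesssim\Psi(\log p)$. If $\lambda\ge1$, this is $O(s\Psi(\lambda))$ and (b) applies. Otherwise $p$ is bounded and (a) applies.

Now let $s$ be large. For $\mathcal D^\otimes$, Li et al. (2026, Theorems 3 and 6) prove the following. If $K\ge K_\alpha$ and $s$ exceeds an absolute constant, then the risk is at least $1/2$ for
$$\rho^2\le c\big\{s\Psi(\log(p/s))\wedge p^{2/\kappa}\big\}=c\,sb .$$

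For $\mathcal D^{\rm unc}$, let $\gamma^2=c\Psi(\log(p/s))$, with $c\le1$ so small that $\pi\gamma^2\le1/10$. Let the first column of $X$ have independent entries
$$(1-\pi\gamma^2)^{1/2}\epsilon_j+\gamma\omega_j .$$
Here $\epsilon_j$ is a random sign. Independently, $\omega_j$ equals $\pm1$ with probability $\pi/2$ each, and $0$ otherwise. These entries have mean 0 and variance 1 and meet the tail condition. So this is a null law.

It is also a mixture over $\omega$ of changes by $\gamma\omega$, with noise variance $1-\pi\gamma^2$. Variance completion moves that noise into $\mathcal D^{\rm unc}$, at a cost of $0.1$ in total variation. By (9), the risk is at least $0.8$ for $\rho^2\le s\gamma^2/8$. ∎

### B.3 A decomposition lemma

Call a signed measure $h$ on $\mathbb R$ *admissible* if $h(1)=h(x)=0$ and, in addition,

- $h(x^2)=0$ when $\mathcal Q=\mathcal P^\otimes$;
- $|h(x^2)|\le[h]_\alpha/m$ when $\mathcal Q=\mathcal P^{\rm unc}$.

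The next lemma splits the law of a signal row into two parts. The first is reproduced exactly by randomising the noise laws. The second is too small to be seen.

**Lemma 10.** *Let $s\ge80$ and $K\ge K_\alpha$. Suppose that*
$$R_\gamma^{\otimes m}=\nu+\Delta,\qquad\nu=\sum_y\bigotimes_{i=1}^mh_{y,i},$$
*where the sum is finite and every $h_{y,i}$ is admissible. Put $\Sigma:=\sum_y\prod_i[h_{y,i}]_\alpha$. If*
$$20^ms\,\Sigma\le p\qquad\text{and}\qquad20^ms^2[\Delta]_{\alpha/2}^2\le p/100, \tag{11}$$
*then $\mathcal R_{\mathcal Q}(\rho)\ge1/2$ for $\rho^2\le ms\gamma^2/8$.*

*Proof.* Consider centred laws on $\mathbb R$ with $\alpha$th absolute moment at most $2^{\alpha+2}$. Require variance 1 when $\mathcal Q=\mathcal P^\otimes$, and variance in $[1-1/(10m),1]$ when $\mathcal Q=\mathcal P^{\rm unc}$. Let $\mathcal N$ be the convex hull of the products of $m$ such laws.

*The part $\nu$.* Let $h$ be admissible with $[h]_\alpha=1/20$. By (10),
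$$P^\pm:=P[\,|h|\,]-|h(x^2)|\,(W-\delta_0)\pm h$$
are probability laws. They are centred, their variances are $1-|h(x^2)|\pm h(x^2)$, and they satisfy the moment bound.

Since $h=(P^+-P^-)/2$, a tensor product of $m$ such measures is half the difference of two elements of $\mathcal N$. These are the averages of the products with an even and with an odd number of minus signs.

After normalising each factor, $2\pi\nu$ is a combination of such tensor products with non-negative weights. The weights sum to $20^ms\Sigma/p\le1$. Adding the same multiple of $W^{\otimes m}$ to both mixtures, we obtain $M^\pm\in\mathcal N$ with
$$\pi\nu=(M^+-M^-)/4 .$$

*The part $\Delta$.* Write $\omega(x)=\prod_i(1+|x_i|)$. Let $M\in\mathcal N$ be the mixture of the laws
$$\bigotimes_iP\big[\tfrac1{20}(1+|x_i|)^{-\alpha}\delta_{x_i}\big],$$
with weights $|\Delta(\{x\})|\,\omega(x)^{\alpha/2}/[\Delta]_{\alpha/2}$. By (10),
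$$M(\{x\})\ge\frac{|\Delta(\{x\})|\,\omega(x)^{-\alpha/2}}{20^m[\Delta]_{\alpha/2}},\qquad\text{so}\qquad\int\Big(\frac{d\Delta}{dM}\Big)^2dM\le20^m[\Delta]_{\alpha/2}^2 .$$

*The two mixtures.* Define
$$P_0:=\tfrac14M^++\tfrac14M+\tfrac12W^{\otimes m},$$
$$P_1:=\tfrac14M^-+\tfrac14M+(\tfrac12-\pi)W^{\otimes m}+\pi R_\gamma^{\otimes m}.$$
Then $P_1-P_0=\pi(\Delta-W^{\otimes m})$. Since $\Delta$ has total mass 1, we have $[\Delta]_{\alpha/2}\ge1$. Thus
$$\chi^2(P_1,P_0)\le\pi^2\big(8\cdot20^m[\Delta]_{\alpha/2}^2+4\big)\le12\pi^220^m[\Delta]_{\alpha/2}^2\le0.03/p,$$
and $\mathrm{TV}(P_0^{\otimes p},P_1^{\otimes p})\le0.1$.

Draw the first $m$ entries of each row from $P_0$ under the null and from $P_1$ under the alternative, independently over rows. Given the mixture components, all entries are independent. They are centred, except in the $\mathrm{Bin}(p,\pi)$ rows with component $R_\gamma^{\otimes m}$, where the first $m$ entries have mean $\gamma$.

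For $\mathcal P^\otimes$, (9) now gives risk at least $0.8$. For $\mathcal P^{\rm unc}$, apply variance completion to every component of both mixtures. This costs at most a further $0.2$. ∎

### B.4 Proof of Theorem 7

Put $\gamma^2=cb$, with $c$ small. Whenever $b\lesssim\Psi(\lambda/m)$, the theorem follows from Proposition 4(b). This covers the case $\gamma<4$. By Lemma 11(c), it also covers $\alpha=2$, and $s<80$, where $b\le A\lesssim\Psi(\lambda/m)$. We therefore assume $\gamma\ge4$, $\alpha>2$ and $s\ge80$, and verify (11).

All three cases use the following bound. Let $r\in\{1,2\}$ with $r\le\alpha/2$, and suppose $[R_\gamma-f]_{\alpha/2}\lesssim\gamma^r$. Then $[R_\gamma]_{\alpha/2}$ and $[f]_{\alpha/2}$ are both $O(\gamma^{\alpha/2})$. Replacing one factor at a time gives
$$s^2[R_\gamma^{\otimes m}-f^{\otimes m}]_{\alpha/2}^2\le C^ms^2\gamma^{2r+\alpha(m-1)}\le(Cc)^mp\qquad\text{if }\gamma^2\le cB_r . \tag{12}$$

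**Case 1: $\mathcal P^\otimes$ with $\alpha\ge4$.** Here $b=A\wedge B_2$. The measure $f=R_\gamma-\Pi R_\gamma$ is admissible, with $[f]_\alpha\lesssim\gamma^\alpha$ and $[R_\gamma-f]_{\alpha/2}\lesssim\gamma^2$. Take $\nu=f^{\otimes m}$. Since $\gamma^2\le cA$,
$$s\Sigma\le C^ms\gamma^{\alpha m}\le(Cc)^mp. \tag{13}$$
Together with (12) for $r=2$, this gives (11) for small $c$.

**Case 2: $\mathcal P^{\rm unc}$.** Here $b=A\wedge B_1$. Let
$$f_0:=R_\gamma-W-\tfrac\gamma4(\delta_2-\delta_{-2}).$$
Its moments of orders $0,1,2$ are $0,0,\gamma^2$. Also $\gamma^\alpha\le[f_0]_\alpha\lesssim\gamma^\alpha$ and $[R_\gamma-f_0]_{\alpha/2}\lesssim\gamma$.

If $\gamma^{\alpha-2}\ge m$, then $f_0$ is admissible. With $\nu=f_0^{\otimes m}$, condition (11) follows from (13) and from (12) with $r=1$.

If $\gamma^{\alpha-2}<m$, then $\Psi(\lambda/m)\lesssim b\lesssim m^{2/(\alpha-2)}$, so $\lambda\lesssim m^2$. Lemma 11(c) gives $b\le B_1\lesssim\Psi(\lambda/m)$, and Proposition 4(b) applies.

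**Case 3: $\mathcal P^\otimes$ with $2<\alpha<4$.** Here $b=A_*\wedge B_1$. We cancel the second moment of $f_0$ with rarer and larger values. For $y\ge1$, let
$$f_y:=4^{-y}\big\{\tfrac12(\delta_{2^y\gamma}+\delta_{-2^y\gamma})-\delta_0\big\}.$$
Every $f_y$, $y\ge0$, has moments $0,0,\gamma^2$, so each $f_y-f_{y+1}$ is admissible. Moreover,
$$[f_y]_\beta\lesssim\gamma^\beta2^{(\beta-2)y}\qquad\text{for }\beta\in\{\alpha/2,\alpha\}. \tag{14}$$

Put $\sigma:=s\ell^{m-1}$ and $k:=\lceil\log_4\sigma\rceil$. For $y\in\{0,1,\dots\}^m$, write $|y|=\sum_iy_i$. Define
$$\nu:=\sum_{|y|\le k}\ \bigotimes_{i=1}^m(f_{y_i}-f_{y_i+1}).$$
On expansion, the coefficient of $\bigotimes_if_{z_i}$ is the sum of $(-1)^{|\iota|}$ over all $\iota\in\{0,1\}^m$ with $\iota\le z$ and $|z-\iota|\le k$. It equals 1 for $z=0$. It vanishes for $0<|z|\le k$ and for $|z|>k+m$. In all cases its absolute value is at most $2^m$.

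Since $\sigma\le s^2$, we have $k\le1+\log_2s$, and so $1+k/m\le2\ell$. For each $i\le k+m$, the number of $z$ with $|z|=i$ is therefore
$$\binom{i+m-1}{m-1}\le\Big(\frac{e(k+2m)}{m-1}\Big)^{m-1}\le(8e\ell)^{m-1}.$$

We now use (14) and sum two geometric series, noting that $\alpha-2>0>\alpha/2-2$. Since $4^k\asymp\sigma$, this yields
$$s\Sigma\le C^m\sigma\,\gamma^{\alpha m}2^{(\alpha-2)k}\le C^m\sigma^{\alpha/2}\gamma^{\alpha m},$$
$$s^2[\nu-f_0^{\otimes m}]_{\alpha/2}^2\le C^m\sigma^2\gamma^{\alpha m}2^{(\alpha-4)k}\le C^m\sigma^{\alpha/2}\gamma^{\alpha m}.$$
By the definition of $A_*$,
$$\sigma^{\alpha/2}\gamma^{\alpha m}=p(\gamma^2/A_*)^{\alpha m/2}\le c^mp .$$
Finally, $\Delta=(R_\gamma^{\otimes m}-f_0^{\otimes m})-(\nu-f_0^{\otimes m})$, and the first term is controlled by (12) with $r=1$. So (11) holds for small $c$. ∎

## C Auxiliary results

**Lemma 11.**

*(a) For $0<\delta\le1$ and $x\ge1$, we have $(1+m^{-1}\log x)^{m-1}\le\delta^{-m}x^\delta$. In particular, $\ell^{m-1}\le s$.*

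*(b) If $m\le\lambda$, then $\Psi(\lambda/m)\lesssim b$ for every class in Table 1.*

*(c) Let $\mathcal D=\mathcal P$ and $2\le m\le\lambda$. Then $A_*\le A$ and $B_1\le e^{\lambda/m^2}\Psi(\lambda/m)$. If $\alpha<4$, then $\Psi(\lambda/m)\lesssim A_*$. If $\alpha=2$, then $B_1=\Psi(\lambda/m)$.*

*Proof.* Part (a) follows from $1+z\le\delta^{-1}e^{\delta z}$ for $z\ge0$.

For (c), we have $p^{2/\alpha}/s\le(p/s)^{2/\alpha}$, and
$$\log\frac{B_1}{\Psi(\lambda/m)}=\frac{2\lambda(\alpha-2)}{\alpha m\{\alpha(m-1)+2\}}\in[0,\lambda/m^2].$$
For $\alpha<4$, part (a) with $\delta=4/\alpha-1$ gives $A_*^m/\Psi(\lambda/m)^m=s^\delta/\ell^{m-1}\ge\delta^m$.

For (b) with $m\ge2$, the claim is clear for $\mathcal G$. For $\mathcal P$, both $A$ and $B_1$ are at least $\Psi(\lambda/m)$, and so is $B_2$ when $\alpha\ge4$. Part (c) deals with $A_*$. For $m=1$, use $\Psi(\lambda)\le\Psi(\log(p/s))$ and $s\Psi(\lambda)\lesssim se^{2\lambda/\kappa}\le p^{2/\kappa}$. ∎

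**Lemma 12.**

*(a) Let $q\ge2$ and $1\le N\le p$. If a random vector $Y\in\mathbb R^p$ satisfies $\max_j\|Y(j)\|_{L^q}\le\sigma$, then $\mathbb E\|Y\|_{(N)}^2\le N(p/N)^{2/q}\sigma^2$.*

*(b) Let $q\ge2$. If $Y_1,\dots,Y_G$ are independent with $\|Y_i\|_{L^q}\le\sigma$, then their lower median has $L^{q\lceil G/2\rceil}$ norm at most $2\sigma$.*

*(c) For every $u\ge0$, there is $q\ge2$ such that $e^{2u/q}\big(1+\max_{i,j}\|\xi_i(j)\|_{L^q}\big)^2\lesssim\Psi(u)$.*

*Proof.* (a) By Hölder's inequality, $\|Y\|_{(N)}^2\le N^{1-2/q}(\sum_j|Y(j)|^q)^{2/q}$. Apply Jensen's inequality.

(b) Put $h=\lceil G/2\rceil$. At least $h$ of the $|Y_i|$ are no smaller than the absolute value of the median. Hence
$$\mathbb E|\mathrm{median}|^{qh}\le\sum_{|I|=h}\prod_{i\in I}\mathbb E|Y_i|^q\le2^G\sigma^{qh},$$
and $G\le qh$.

(c) For $\mathcal P$, take $q=\alpha$. For $\mathcal G$, integrating the tail bound $2e^{-(x/K)^\alpha}$ for the entries of $E$ gives $\|\xi_i(j)\|_{L^q}\lesssim q^{1/\alpha}$ for $q\ge2$. Take $q=2+u$. ∎

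**Lemma 13.** *Let $x\in\mathbb R^p$, $2s\wedge p\le N\le p$, $J=J_N(x)$ and $w=x_J$. Suppose that*
$$\|x_S-\mu\|\le\|\mu\|/4,\qquad\|x_{S^c}\|_{(N)}^2\le Na,\qquad\|\mu\|^2\ge32sa .$$
*Then $\langle w,\mu\rangle\ge\|\mu\|^2/2$, $\|w\|^2\le3\|\mu\|^2+Na$ and $\|\mu_J\|^2\ge\frac34\|\mu\|^2$.*

*Proof.* If $N<p$, then $|J\setminus S|\ge N/2$. Some retained entry therefore has square at most $2a$, and so does every discarded entry. If $N=p$, nothing is discarded. In both cases $\|w_S-x_S\|^2\le2sa\le\|\mu\|^2/16$, so $\|w_S-\mu\|\le\|\mu\|/2$. The conclusions follow from this bound, together with $\|w_{S^c}\|^2\le Na$ and $\|\mu_{J^c}\|\le\|w_S-\mu\|$. ∎

**Lemma 14.** *Over $\mathcal D^{\rm unc}$, the following hold for $1\le k\le d$.*

*(a) For $1\le N\le p$, we have $\mathbb E\|\hat\mu^{(k)}_{S^c}\|_{(N)}^2\lesssim N\Psi(k^{-1}\log(p/N))$.*

*(b) If $I$ is a deterministic set with $\|\mu_I\|^2\ge C|I|$, then $\|\hat\mu^{(k)}_I-\mu_I\|\le\|\mu_I\|/4$ with probability at least $1-\eta$.*

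*Proof.* (a) For $j\notin S$, independence over time gives
$$\|\hat\mu^{(k)}(j)\|_{L^{qk}}\le1+\max_i\|\xi_i(j)\|_{L^q}.$$
Apply Lemma 12(a) with exponent $qk$, and then Lemma 12(c).

(b) Fix a coordinate and drop it from the notation. Put $z=1+|\mu|$, $Y_i=1+|Z_i|$, $\Gamma=\prod_iY_i^{1/k}$ and $\bar\xi=k^{-1}\sum_i|\xi_i|$. Then $|Y_i-z|\le|\xi_i|$. The inequality between the arithmetic and geometric means gives $\Gamma\le z+\bar\xi$.

For all $y\ge1$,
$$z\log(z/y)\le(1+\log z)|z-y| .$$
This is trivial for $y\ge z$. On $[1,z]$ it follows from convexity and the values at the endpoints. Using $e^{-x}\ge1-x$, we obtain
$$\Gamma\ge z-\frac1k\sum_iz\log(z/Y_i)\ge z-(1+\log z)\bar\xi .$$
Hence $\mathbb E(\Gamma-z)^2\le(1+\log z)^2\le2z$.

The error caused by the sign has second moment at most $4\mu^2\,\mathbb P(|\xi_1|\ge|\mu|)\le4$. Therefore $\mathbb E(\hat\mu^{(k)}(j)-\mu(j))^2\lesssim1+|\mu(j)|$ for each $j$. Summing over $I$ gives
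$$\mathbb E\|\hat\mu^{(k)}_I-\mu_I\|^2\lesssim|I|+\sqrt{|I|}\,\|\mu_I\|,$$
and Markov's inequality completes the proof. ∎
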